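\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\va}{\bm{a}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mD}{\bm{\Delta}}
\newcommand{\mSig}{\bm{\Sigma}}
\newcommand{\Sigstar}{\mSig^\star}
\newcommand{\Sighat}{\widehat{\mSig}}
\newcommand{\At}{\widetilde{\bm{A}}}
\newcommand{\yup}{y^{\uparrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\nuc}[1]{\lVert #1\rVert_*}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
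\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\bf\LARGE A short proof of the error bound for low-rank metric\\[4pt]
learning from perceptual adjustment queries}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Xu, McRae, Wang, Davenport and Pananjady bounded the error of a nuclear-norm regularized estimator that learns a low-rank Mahalanobis metric from perceptual adjustment queries (PAQs). We give a short, self-contained proof of their theorem. Because the residual at the true metric is bounded, the excess squared loss has a Lipschitz minorant, and one exponential moment bound for this minorant is the only concentration estimate required. There is no restricted strong convexity condition to verify for the sample, and no empirical gradient to control. The proof has explicit constants and relaxes the rank assumption from $r>8$ to $r\ge 6$.
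\end{abstract}

\section{Introduction}

How much machinery does it take to analyze an inverted measurement? In the \emph{perceptual adjustment query} (PAQ) of Xu et al.~\cite{xu}, a person moves a slider until an item stops resembling a reference. The response is the step length at which an unknown metric reaches a prescribed value. Learning the metric is then a trace regression problem whose sensing matrices are heavy-tailed and depend on the noise.

The main theorem of~\cite{xu} bounds the error of regularized least squares after the responses have been averaged and truncated. Its proof establishes two separate events. The first, that the empirical gradient is small, uses a five-term decomposition, Bernstein's inequality, and integral formulas for ratios of quadratic forms~\cite{baokan}. The second, restricted strong convexity (RSC) over a cone, uses the small-ball method~\cite{mendelson,tropp} with the Paley--Zygmund and Hanson--Wright inequalities. A general theorem from~\cite{fan} combines the two. Altogether the argument has three propositions and twelve lemmas. This leads us to ask:
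\begin{quote}
\emph{Can the inverted form of the measurements make the analysis easier?}
\end{quote}
It can. Although the sensing matrix is unbounded, its inner product with the true metric is bounded, because the response is chosen to bring this inner product close to the prescribed value. The residual $\xi$ at the true metric therefore satisfies $|\xi|\le b$ for a constant $b$. Consequently, the excess loss satisfies
\begin{equation}\label{eq:idea}
(\xi-x)^2-\xi^2\;\ge\;\min\{x^2,b^2\}-2\xi x ,
\end{equation}
and the right side is a $4b$-Lipschitz function of $x$. An error bound needs only a lower bound on the excess loss, so we may work with the right side throughout.

\subsection{Our contributions and organization}

We prove Theorem~1 of~\cite{xu}, for the same estimator and the full range of parameters, with three simplifications.
\begin{itemize}
\item \textbf{One event.} Inequality~\eqref{eq:idea} lets a single Chernoff bound over a nuclear-norm ball replace the gradient bound, the error cone, and the RSC condition.
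\item \textbf{Curvature from a characteristic function.} Curvature is needed only in expectation and for one matrix at a time. It follows from the characteristic function of a Gaussian quadratic form and Markov's inequality.
\item \textbf{Heavy tails from independence.} After one direction is discarded, the denominator of the sensing matrix is independent of the numerator. Two inverse moments of a chi-square variable then suffice.
\end{itemize}
Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the estimator. Section~\ref{sec:results} states the theorem, Section~\ref{sec:discussion} discusses the scope of the argument, and Section~\ref{sec:proof} contains the proof. The two textbook tools that it invokes are stated in Appendix~\ref{app:background}.

\subsection{Related work}

\paragraph{Metric learning.}
The model, the estimator and the error bound are due to Xu et al.~\cite{xu}, and theirs is the only earlier proof we know. We retain three of their ideas: splitting the bias into a noise part and a truncation part, bounding a weighted sum of rank-one matrices on a net, and obtaining curvature from responses with a large numerator and a small denominator. None of their lemmas is assumed.

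\paragraph{Statistical techniques.}
The route through a gradient bound and RSC comes from~\cite{nw,fan}. For rank-one measurements, uniform lower bounds are commonly proved by the small-ball method~\cite{tropp,krt}, including in recent work on heavy-tailed designs~\cite{huangli}. We instead follow van de Geer's analysis of penalized estimators with Lipschitz losses~\cite{vdg07,vdg08}, which combines symmetrization, contraction, and localization by convexity. Lipschitz truncations of the square are a familiar step in proofs of RSC~\cite[Chapter~9]{wainwright}. Our observation is that for PAQs, truncating the square makes the entire excess loss Lipschitz, at no cost in the final bound. Anti-concentration through characteristic functions is classical~\cite{esseen}. We also use the standard observation that the error of a positive semidefinite estimate of a rank-$r$ matrix has at most $r$ negative eigenvalues; see, e.g.,~\cite{sunxu}.

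\subsection{Notation}

We write $x\wedge x'$ and $x\vee x'$ for the minimum and maximum of two numbers. All matrices are real, symmetric and $d\times d$, with inner product $\ip{\mU}{\mV}=\tr(\mU\mV)$. The Frobenius, nuclear and operator norms are $\fro{\cdot}$, $\nuc{\cdot}$ and $\op{\cdot}$, and $\succeq$ is the positive semidefinite order.

\section{Formal model}\label{sec:model}

The unknown metric is a matrix $\Sigstar\succeq\bm 0$ of rank $r$, with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$. A PAQ displays the items $\vx+\gamma\va$, $\gamma\ge0$, and asks where the squared distance from $\vx$ reaches a boundary value $y>0$. With noise $\eta$ in the boundary, the response obeys
\[
\gamma^2\,\va^\top\Sigstar\va=y+\eta .
\]

\begin{assumption}\label{ass:noise}
The noise variables of different responses are i.i.d.\ and independent of the sensing vectors. They have mean zero and variance $\nu_\eta^2$, and lie in $[-y,\eta^\uparrow]$ almost surely.
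\end{assumption}

Set $\yup=y+\eta^\uparrow$ and $\mu_y=y+\operatorname{median}(\eta)$. We assume $\mu_y>0$, since the error bound is vacuous otherwise.

\section{Methodology}\label{sec:method}

The procedure of~\cite{xu} draws independent vectors $\va_1,\dots,\va_n\sim\mathcal N(\bm 0,\bm I_d)$ and collects $m$ responses for each. It averages the $m$ squared responses and truncates the average at a level $\tau>0$. If $\bar\eta_i$ is the mean of the $m$ noise variables attached to $\va_i$, the resulting sensing matrices are
\[
\At_i=\left(\frac{y+\bar\eta_i}{\va_i^\top\Sigstar\va_i}\wedge\tau\right)\va_i\va_i^\top .
\]
The estimate is any solution of the convex program
\begin{equation}\label{eq:estimator}
\Sighat\in\argmin_{\mSig\succeq\bm 0}\ \frac1n\sum_{i=1}^n\bigl(y-\ip{\At_i}{\mSig}\bigr)^2+\lambda_n\nuc{\mSig}.
\end{equation}

\section{Theoretical results}\label{sec:results}

\begin{theorem}\label{thm:main}
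Let $C_1=800$ and $C=3\cdot2^{13}$. Suppose that Assumption~\ref{ass:noise} holds, that $r\ge6$, that $\tau\ge\mu_y/\tr(\Sigstar)$, and that
\begin{equation}\label{eq:lambda}
\lambda_n\ge C_1\left[\yup\left(\frac{\yup}{\sigma_r r}\sqrt{\frac dn}+\frac dn\,\tau+\Bigl(\frac{\yup}{\sigma_r r}\Bigr)^2\frac1\tau\right)+\frac1{\sigma_r r}\frac{\nu_\eta^2}{m}\right].
\end{equation}
Then, with probability at least $1-e^{-d}$, every solution of~\eqref{eq:estimator} satisfies
\begin{equation}\label{eq:bound}
\fro{\Sighat-\Sigstar}\le C\left(\frac{\tr(\Sigstar)}{\mu_y}\right)^2\sqrt r\,\lambda_n .
\end{equation}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. First we relate it to the original statement.

\paragraph{Rank and sample size.}
Theorem~1 of~\cite{xu} derives~\eqref{eq:bound} from~\eqref{eq:lambda} when $r>8$ and $n\ge C_2rd$, with unspecified constants and with probability at least $1-4e^{-d}-e^{-cn}$. It is therefore contained in Theorem~\ref{thm:main}. Dropping the condition on $n$ does not improve the sample complexity, because the right side of~\eqref{eq:bound} exceeds $\tr(\Sigstar)$ when $n\le rd$.

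\paragraph{Error rates.}
For $n\ge d$, one may take $\tau=\frac{\yup}{\sigma_r r}\sqrt{n/d}$. The bracket in~\eqref{eq:lambda} then equals $\frac1{\sigma_r r}\bigl(3(\yup)^2\sqrt{d/n}+\nu_\eta^2/m\bigr)$. Balancing these terms under a budget of $N=mn$ responses gives the rates found in~\cite{xu}: $(d/N)^{1/3}$ for high noise and $(d/N)^{1/2}$ for low noise.

\paragraph{Choice of median.}
The theorem in~\cite{xu} defines $\mu_y$ as we do, whereas its proof works with the median of $y+\bar\eta_i$. Our argument needs only $\mu_y\le\yup$ and $\Prob(y+\bar\eta_i\ge\mu_y/2)\ge1/2$, so it covers both definitions.

\section{Discussion}\label{sec:discussion}

The minorant in~\eqref{eq:idea} has a Lipschitz constant of order $\yup$, however small the noise may be. This loses nothing in Theorem~\ref{thm:main}, since the sampling terms in~\eqref{eq:lambda} already carry the factor $\yup$. The penalty is thus large enough to absorb the fluctuations of the quadratic part of the loss together with those of the linear part. A different kind of guarantee, such as exact recovery from finitely many noiseless responses, would require a separate lower bound on the empirical curvature.

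\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Abbreviate $b=\yup$, $T=\tr(\Sigstar)$ and $\lambda=\lambda_n$, and define
\[
s=\frac{b}{\sigma_r r},\qquad
\Lambda=b\left(\frac{\tau d}{n}+\frac{s^2}{\tau}\right)+\frac{\nu_\eta^2}{\sigma_r r\,m},\qquad
\kappa=2^{-13}\left(\frac{\mu_y}{T}\right)^2 .
\]
Condition~\eqref{eq:lambda} implies $\lambda\ge800\Lambda$. For a generic sample we drop the index $i$ and write
\[
q=\va^\top\Sigstar\va,\qquad Y=y+\bar\eta,\qquad w=\frac Yq\wedge\tau,\qquad \At=w\,\va\va^\top,\qquad \xi=y-\ip{\At}{\Sigstar}=y-wq .
\]
The numbers $y$, $Y$ and $wq$ all lie in $[0,b]$, so
\begin{equation}\label{eq:basic}
|\xi|\le b,\qquad|\bar\eta|\le b,\qquad 0\le w\le (b/q)\wedge\tau .
\end{equation}
Following~\eqref{eq:idea}, define the clipped excess loss and its mean by
\[
\phi_i(x)=(x^2\wedge b^2)-2\xi_ix,\qquad
F_n(\mU)=\frac1n\sum_{i=1}^n\phi_i\bigl(\ip{\At_i}{\mU}\bigr),\qquad F(\mU)=\E F_n(\mU).
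\]
Our first proposition bounds $F$ from below, and the second compares $F_n$ with $F$.

\begin{proposition}\label{prop:mean}
If $\fro{\mU}\le16T$, then $F(\mU)\ge\kappa\fro{\mU}^2-48\Lambda\nuc{\mU}$.
\end{proposition}

\begin{proposition}\label{prop:deviation}
Fix $\rho>0$. With probability at least $1-e^{-d}$,
\[
Z:=\sup_{\nuc{\mU}\le\rho}\bigl\{F(\mU)-F_n(\mU)\bigr\}\le320\Lambda\rho .
\]
\end{proposition}

Their proofs are in Sections~\ref{sec:mean} and~\ref{sec:deviation}. To deduce the theorem, set $\rho=4\min\{2T,\,r\lambda/\kappa\}$ and work on the event of Proposition~\ref{prop:deviation}. Since $\rho\le8T$ and $368\Lambda\le\lambda/2$, the two propositions give
\begin{equation}\label{eq:uniform}
F_n(\mU)\ge\kappa\fro{\mU}^2-\lambda\rho/2\qquad\text{whenever }\nuc{\mU}\le\rho .
\end{equation}

Let $\Sighat$ solve~\eqref{eq:estimator}, and let $\mD=t(\Sighat-\Sigstar)$, where $t$ is the largest number in $[0,1]$ for which $\nuc{\mD}\le\rho$. By convexity, $\Sigstar+\mD$ is positive semidefinite and its objective value in~\eqref{eq:estimator} is at most that of $\Sigstar$. The nuclear norm of a positive semidefinite matrix is its trace, so~\eqref{eq:idea} yields
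\begin{equation}\label{eq:optimality}
F_n(\mD)+\lambda\tr(\mD)\le0 .
\end{equation}
We have $\tr(\mD)=\nuc{\mD}-2D$, where $D$ is the sum of the positive eigenvalues of $-\mD$. Because $-\mD\preceq\Sigstar$, the $j$th largest eigenvalue of $-\mD$ is at most that of $\Sigstar$. Hence $D\le T$. Moreover, $D$ has at most $r$ terms, so $D\le\sqrt r\fro{\mD}$. Combining these bounds with~\eqref{eq:uniform} and~\eqref{eq:optimality}, we obtain
\begin{equation}\label{eq:master}
\kappa\fro{\mD}^2+\lambda\nuc{\mD}\le\frac{\lambda\rho}{2}+2\lambda\min\bigl\{T,\ \sqrt r\fro{\mD}\bigr\}.
\end{equation}
Since $2\lambda\sqrt r\fro{\mD}\le\kappa\fro{\mD}^2+r\lambda^2/\kappa$, it follows that
\[
\nuc{\mD}\le\rho/2+\min\{2T,\,r\lambda/\kappa\}=3\rho/4<\rho .
\]
By the maximality of $t$, we must have $t=1$, that is, $\mD=\Sighat-\Sigstar$. Finally, substituting $\rho\le4r\lambda/\kappa$ into~\eqref{eq:master} shows that $z=\kappa\fro{\mD}/(\sqrt r\lambda)$ satisfies $z^2\le2+2z$. Thus $z\le3$, which is~\eqref{eq:bound}.\qed

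\medskip
Both propositions handle the heavy-tailed factor $1/q$ through the following lemma.

\begin{lemma}\label{lem:chi}
Let $\vv$ be a unit vector, $h:\R\to[0,\infty)$ a measurable function, and $G\sim\mathcal N(0,1)$. Then
\[
\E\bigl[q^{-k}\,h(\vv^\top\va)\bigr]\le\frac{12}{(\sigma_r r)^k}\,\E h(G)\qquad\text{for }k=1,2.
\]
\end{lemma}

\begin{proof}
The range of $\Sigstar$ contains orthonormal vectors $\vu_1,\dots,\vu_{r-1}$ orthogonal to $\vv$. The variable $W=\sum_j(\vu_j^\top\va)^2\sim\chi^2_{r-1}$ is independent of $\vv^\top\va$, and $q\ge\sigma_rW$. For $r\ge6$, its inverse moments are $\E W^{-1}=\frac1{r-3}\le\frac2r$ and $\E W^{-2}=\frac1{(r-3)(r-5)}\le\frac{12}{r^2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean}}\label{sec:mean}

We may assume $\mU\ne\bm 0$. We treat separately the two terms of
\[
F(\mU)=\E\bigl[\ip{\At}{\mU}^2\wedge b^2\bigr]-2\,\ip{\E[\xi\At]}{\mU}.
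\]

\paragraph{Step 1: the quadratic term.}
Let $Q=\va^\top\mU\va/\fro{\mU}$, and let $\beta_1,\dots,\beta_d$ be the eigenvalues of $\mU/\fro{\mU}$. Then $Q=\sum_j\beta_jG_j^2$ with independent standard normal $G_j$, and $\sum_j\beta_j^2=1$. Therefore
\[
\E\cos Q\le\bigl|\E e^{\mathrm iQ}\bigr|=\prod_j(1+4\beta_j^2)^{-1/4}\le5^{-1/4}<\tfrac34 .
\]
As $x^2\wedge4\ge2(1-\cos x)$, we get $\E[Q^2\wedge4]\ge1/2$. Since $\E q=T$, Markov's inequality gives $\Prob(q>16T)\le1/16$, and so
\begin{equation}\label{eq:Q}
\E\bigl[(Q^2\wedge4)\,\bm1\{q\le16T\}\bigr]\ge\tfrac12-\tfrac4{16}=\tfrac14 .
\end{equation}

The variable $Y$ is the mean of $m$ independent nonnegative terms, each of which is at least $\mu_y$ with probability at least $1/2$. By comparison with $m$ fair coins, the probability that at least half of the terms are this large is at least $1/2$. Hence $\Prob(Y\ge\mu_y/2)\ge1/2$.

Suppose that $Y\ge\mu_y/2$ and $q\le16T$. Then $w\ge w_0:=\mu_y/(32T)$, because $\tau\ge\mu_y/T$. Also $2w_0\fro{\mU}\le\mu_y\le b$. On this event, therefore,
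\[
\ip{\At}{\mU}^2\wedge b^2\ge w_0^2\fro{\mU}^2\,(Q^2\wedge4).
\]
By~\eqref{eq:Q} and the independence of $Y$ and $\va$, the quadratic term is at least $w_0^2\fro{\mU}^2/8=\kappa\fro{\mU}^2$.

\paragraph{Step 2: the linear term.}
If $Y\le\tau q$, then $\xi w=-\bar\eta Y/q$. Otherwise $b/(\tau q)>1$, and~\eqref{eq:basic} gives $|\xi w+\bar\eta Y/q|\le2b^2/q$. In either case, $|\xi w+\bar\eta Y/q|\le2b^3/(\tau q^2)$. The noise is independent of $\va$ and $\E[\bar\eta Y]=\nu_\eta^2/m$, so
\[
\bigl|\E[\xi w\mid\va]\bigr|\le\frac{\nu_\eta^2}{mq}+\frac{2b^3}{\tau q^2}.
\]
For every unit vector $\vv$, Lemma~\ref{lem:chi} with $h(x)=x^2$ now gives
\[
\bigl|\vv^\top\E[\xi\At]\,\vv\bigr|=\bigl|\E[\xi w\,(\vv^\top\va)^2]\bigr|\le\frac{12\nu_\eta^2}{\sigma_r r\,m}+\frac{24bs^2}{\tau}\le24\Lambda .
\]
Thus $\op{\E[\xi\At]}\le24\Lambda$, and the linear term is at most $48\Lambda\nuc{\mU}$ in absolute value.\qed

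\subsection{Proof of Proposition~\ref{prop:deviation}}\label{sec:deviation}

By~\eqref{eq:basic}, each $\phi_i$ is $4b$-Lipschitz, and $\phi_i(0)=0$. Let $\mS=\sum_{i=1}^n\varepsilon_i\At_i$, where the $\varepsilon_i$ are i.i.d.\ uniform signs independent of the data. Let $\mathcal V$ be the net from Fact~\ref{fact:net}, and set $\theta=1/(64b\rho\tau)$. Then
\begin{equation}\label{eq:mgf}
\E e^{\theta nZ}
\overset{\text{(i)}}{\le}\E\exp\left(\frac{\op{\mS}}{8\tau}\right)
\overset{\text{(ii)}}{\le}2\sum_{\vv\in\mathcal V}\E\cosh\left(\frac{\vv^\top\mS\vv}{4\tau}\right)
\overset{\text{(iii)}}{=}2\sum_{\vv\in\mathcal V}\left[\E\cosh\left(\frac w\tau\cdot\frac{(\vv^\top\va)^2}{4}\right)\right]^n .
\end{equation}
Here step (i) is Fact~\ref{fact:contraction} with $L=4b$, together with $\sup_{\nuc{\mU}\le\rho}\ip{\mS}{\mU}=\rho\op{\mS}$. Step (ii) uses Fact~\ref{fact:net} and $e^{|x|}\le2\cosh x$. Step (iii) holds because the summands of $\mS$ are i.i.d.\ and symmetrically distributed.

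Comparing power series shows that $\cosh(ux)\le1+u^2(e^x-1)$ for $u\in[0,1]$ and $x\ge0$. We take $u=w/\tau$, which is at most $1\wedge\frac{b}{\tau q}$, and apply Lemma~\ref{lem:chi} with $h(x)=e^{x^2/4}-1$. Since $\E h(G)=\sqrt2-1$, the last expectation in~\eqref{eq:mgf} is at most
\[
1+12(\sqrt2-1)\frac{s^2}{\tau^2}\le\exp\left(\frac{5s^2}{\tau^2}\right).
\]
As $2|\mathcal V|\le2\cdot9^d\le e^{3d}$, we conclude that $\E e^{\theta nZ}\le\exp(3d+5ns^2/\tau^2)$. By Markov's inequality, with probability at least $1-e^{-d}$,
\[
Z\le\frac{4d+5ns^2/\tau^2}{\theta n}=64b\rho\left(\frac{4\tau d}{n}+\frac{5s^2}{\tau}\right)\le320\Lambda\rho ,
\]
which is the claim.\qed

\appendix

\section{Background and preliminary results}\label{app:background}

This appendix records the two textbook facts used in~\eqref{eq:mgf}.

\subsection{Nets of the sphere}

\begin{fact}[{\cite[Corollary~4.2.13 and Exercise~4.4.3]{vershynin}}]\label{fact:net}
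There is a set $\mathcal V$ of at most $9^d$ unit vectors in $\R^d$ such that $\op{\mS}\le2\max_{\vv\in\mathcal V}|\vv^\top\mS\vv|$ for every symmetric matrix $\mS$.
\end{fact}

\subsection{Symmetrization and contraction}

The second fact combines symmetrization with the one-sided contraction principle; see~\cite[Section~4.2]{lt} or~\cite[Chapter~11]{blm}. We include the standard argument, since the constant depends on the formulation.

\begin{fact}\label{fact:contraction}
Let $(\mB_i,\psi_i)$, $i=1,\dots,n$, be independent pairs, where $\mB_i$ is an integrable random matrix and $\psi_i:\R\to\R$ is a random $L$-Lipschitz function with $\psi_i(0)=0$. Put $f_i(\mU)=\psi_i(\ip{\mB_i}{\mU})$, and let $\varepsilon_i$ be i.i.d.\ uniform signs independent of the pairs. For every nonempty compact set $K$ of matrices and every $\theta>0$,
\[
\E\exp\Bigl(\theta\sup_{\mU\in K}\sum_i\bigl(\E f_i(\mU)-f_i(\mU)\bigr)\Bigr)
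\le\E\exp\Bigl(2L\theta\sup_{\mU\in K}\sum_i\varepsilon_i\ip{\mB_i}{\mU}\Bigr).
\]
\end{fact}

\begin{proof}
Let $(f_i')$ be an independent copy of $(f_i)$. By Jensen's inequality and symmetry, the left side is at most $\E\exp(\theta\sup_K\sum_i\varepsilon_i(f_i'-f_i))$. Splitting the supremum and applying the Cauchy--Schwarz inequality bounds this by $\E\exp(2\theta\sup_K\sum_i\varepsilon_if_i)$.

We now replace $f=2\theta f_i$ by $g=2L\theta\ip{\mB_i}{\cdot}$, one index at a time. Condition on everything except $\varepsilon_i$, and let $h$ be the sum of the other terms in the exponent. With $p_\pm=\sup_K(h\pm f)$ and $P_\pm=\sup_K(h\pm g)$, we must show that $e^{p_+}+e^{p_-}\le e^{P_+}+e^{P_-}$. Since $|f|\le|g|$ and $|f(\mU)-f(\mV)|\le|g(\mU)-g(\mV)|$,
\begin{align*}
p_+\vee p_-&=\sup_K\,(h+|f|)\le P_+\vee P_-,\\
p_++p_-&=\sup_{\mU,\mV\in K}\bigl\{h(\mU)+h(\mV)+|f(\mU)-f(\mV)|\bigr\}\le P_++P_- .
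\end{align*}
Sort the two pairs as $p\ge p'$ and $P\ge P'$. Then $\delta=P-p\ge0$ and $P'\ge p'-\delta$, so
\[
e^P+e^{P'}\ge(1+\delta)e^p+(1-\delta)e^{p'}\ge e^p+e^{p'}.\qedhere
\]
\end{proof}

\end{document}
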